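# Learning Excluding Spheres that Match the Best Union of Ellipsoids at Any Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm that learns spheres centered at minority examples and whose F-measure is within $\varepsilon$ of that of the best union of $k$ ellipsoids in $\mathbb R^d$. The two classes may have arbitrary, overlapping distributions. There are two contributions. 1) On $b$-bit data, the algorithm needs $(kdb/\varepsilon)^{O(d)}$ minority examples, whatever the imbalance ratio, and its running time is polynomial in the sample size. Earlier distribution-free methods have $d^2$ in the exponent of their running time. If the minority class lies on an unknown variety of bounded dimension and polynomial degree, our bound is polynomial in $d$. 2) The metric is learned from the minority class, and this choice matters. Every rule that fits each local model to one minority example and to the majority class needs $\Omega(\rho)^{d-2}$ minority examples at imbalance ratio $\rho$.

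**Keywords:** Unbalanced data, Metric learning, F-measure, Excluding ellipsoids.

## 1 Introduction

In fraud detection and similar tasks, the class of interest is rare and may lie inside the bulk of the data. A classifier is then judged by its F-measure. This criterion is demanding: with $\rho$ negatives per positive, the false positive rate must be of order $1/\rho$, so a fixed additive error guarantee becomes useless as $\rho$ grows.

Common remedies resample the data [CBHK02] or enclose one class in a ball, as in Support Vector Data Description [TD04]. Metzler et al. [MBB+18] proposed a local method, $ME^2$, which surrounds each positive example with an ellipsoid that avoids the negatives. Their analysis bounds a surrogate loss of one ellipsoid on the negatives. They asked how the ellipsoids should be combined, and how the learned metric and radius govern the error of the final classifier.

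In this paper, we address the question behind both: can local models in a learned metric be provably as good as the best union of ellipsoids? We show that they can, provided that the positives determine the metric and the negatives only select among the local models. We put the positives in isotropic position in a polynomial feature space. For every union of ellipsoids, most positives then lie in a sphere that does not cross its boundary at all. Such a sphere creates no additional false positive under any negative distribution, so the number of positives required does not depend on $\rho$.

The method also lowers the cost of distribution-free agnostic learning of polynomially many ellipsoids, on data of polynomial bit length, to $2^{O(d\log d)}$. Under standard hardness assumptions, fitting even one ellipsoid cannot be done in time $2^{o(d^2)}$, and no learner runs in time $2^{o(d)}$.

Section 2 recalls $ME^2$ and related work. Section 3 describes the problem and the algorithm. Section 4 proves the main result, Theorem 2. Section 5 gives the lower bounds, and Section 6 concludes.

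## 2 Maximum Excluding Ellipsoids

Given a positive $c$ and negatives $x_1,\dots,x_n$, the method of [MBB+18] solves

$$\min_{\mathbf M,\ 0\le R\le B}\ \frac1n\sum_{i=1}^n\big[R-\|x_i-c\|_{\mathbf M}^2\big]_+ +\mu(B-R)^2+\lambda\|\mathbf M-\mathbf I\|_F^2. \tag{1}$$

A query is tested against the ellipsoid of its nearest positive. The other positives do not appear in (1).

The classical way to compete with the best ellipsoids is to enumerate the subsets that they cut from a sample [BEHW89]. Few examples are needed, but the time is $(d/\varepsilon)^{O(d^2)}$ even for one ellipsoid, which is a halfspace in dimension $\Theta(d^2)$. With the same lifting, the algorithm of [APS26] learns functions of $k$ ellipsoids in time $2^{d(\log d)^{O(k)}}$ from noiseless labels. A recent subexponential agnostic learner for functions of halfspaces [Sub26] concerns the Boolean cube. For real inputs with arbitrary distribution and labels, we know of no earlier bound $2^{\tilde O(d)}$, even for $k=1$.

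Partitions whose cells are rarely crossed by algebraic surfaces come from polynomial partitioning [GK15, AMS13, TY24]. In fixed dimension, they could play the role of our Proposition 1, but those works treat $d$ as a constant. Related inner approximations for halfspaces are studied in [DGM22]. Our construction has single-exponential dependence on $d$ and only requires learning a metric.

Several ingredients are borrowed. The metric is Tyler's estimator [Tyl87], also known as the Forster transform [For02]. Degenerate samples are peeled as in [DKT21]. Polynomial liftings have been combined with rank bounds in incidence geometry [DG15] and used for subspace recovery [BCPV19]. Our normalization is a weighted empirical Christoffel function [LP19], and Lemma 3 uses Newman's rational approximation [New64]. The new step is Lemma 2, which shows that every bounded rational function of low degree is Lipschitz in the learned metric at most of the positives.

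## 3 Problem Formulation

Let $P$ and $Q$ be the laws of the positives and the negatives on $\mathbb R^d$, $d\ge2$, and let $\rho\ge1$ be the known imbalance ratio. The F-measure of an acceptance region $A$ is

$$F(A)=\frac{2P(A)}{1+P(A)+\rho\,Q(A)}. \tag{2}$$

We compete with the class $\mathcal H(k,t)$ of Boolean combinations of $k$ sets $\{f_i\ge0\}$, where the $f_i$ are polynomials of degree at most $t$. For $t=2$, it contains all unions of $k$ ellipsoids, with no condition on their centers or shapes. It also contains all decision forests with $k$ splits.

For $Z\subseteq\mathbb R^d$, the *Hilbert function* $H_Z(j)$ is the dimension of the space of polynomials of degree at most $j$ restricted to $Z$. We say that $P$ has *growth* $(\kappa,\Delta)$, with $\kappa,\Delta\ge1$, if it is concentrated on a set $Z$ such that

$$H_Z(j)\le\Delta(j+1)^\kappa\quad\text{for all }j.$$

Every law has growth $(d,1)$. A union of $N$ images of $\mathbb R^\kappa$ under polynomial maps of degree $a$ gives growth $(\kappa,Na^\kappa)$. The algorithm does not know $Z$.

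The algorithm has two modes.

- In the **grid mode**, $P$ and $Q$ live on $\Gamma=\{x\in\mathbb Z^d:\|x\|_\infty\le2^b\}$, with $b\ge 1$. We put $N_t=\binom{d+t}{t}$, $L=(N_t+1)(tb+\lceil\log_2N_t\rceil)$ and $s=2kt(L+1)$.
- In the **real mode**, $P$ and $Q$ are arbitrary. We put $s=kt$ and $(\kappa,\Delta)=(d,1)$.

In both modes, for $\varepsilon\in(0,1)$, we set

$$D=\lceil4sd/\varepsilon\rceil,\qquad K=\Delta(\kappa D)^\kappa.$$

Let $\phi$ be the feature map of the kernel $(1+x^Ty)^D$. Its coordinates are positive multiples of the monomials of degree at most $D$.

**The metric.** Let $X=(c_1,\dots,c_m)$ be positives whose features span a space $V$ of dimension $r=H_X(D)$. Weights $w_i>0$ define

$$\mathbf\Sigma=\sum_iw_i\phi(c_i)\phi(c_i)^T,\qquad\mathbf M=\mathbf\Sigma^{+},\qquad\ell_i=w_i\|\phi(c_i)\|_{\mathbf M}^2,$$

where $\mathbf\Sigma^+$ is the pseudo-inverse. The numbers $\ell_i-r/m$ are the partial derivatives of $\log\det(\mathbf\Sigma|_V)-\frac rm\sum_i\log w_i$, a convex function of the variables $\log w_i$. We call the weights *isotropic* if $\ell_i\ge r/(2m)$ for all $i$.

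**Theorem 1 (from [DR24], Thm 2.4)** *Given $m$ vectors spanning a space of dimension $r$, a deterministic algorithm returns either weights with $\|\ell-\frac rm\mathbf 1\|_2\le\frac1{2m}$, or a subset $T$ of rank less than $|T|r/m$. It uses polynomially many arithmetic operations, and polynomial time on rational inputs.*

The weights in the first outcome are isotropic. On the algebraic set $Y=\{x:\phi(x)\in V\}$, we define

$$u(x)=\frac{\mathbf M^{1/2}\phi(x)}{\|\phi(x)\|_{\mathbf M}},\qquad\operatorname{dist}(x,y)=\sqrt{1-\langle u(x),u(y)\rangle^2}.$$

This is the distance from $u(x)$ to the line $\mathbb Ru(y)$. It satisfies the triangle inequality, since it equals $\|u(x)u(x)^T-u(y)u(y)^T\|_F/\sqrt2$. The *sphere* centered at $c\in X$ is $\{x\in Y:\operatorname{dist}(x,c)<1/8\}$.

**The algorithm.** The input consists of two samples of $p$ positives and one sample of $n$ negatives, all independent.

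1. *Layer.* Let $X$ be the remaining positives of the first sample, and apply Theorem 1. If it returns $T$, keep only the points of $X$ whose features lie in the span of $\phi(T)$, and try again. The rank decreases each time, so we end with a *layer* $X$ that has isotropic weights.
2. *Spheres.* Take a maximal subset of $X$ with pairwise distances at least $1/8$, and create the spheres centered at its points. Remove $X$ from the sample. Return to step 1 while more than $\varepsilon p$ positives remain.
3. *Cells.* List the spheres $B_1,\dots,B_J$ in order of creation. The cells are $C_j=B_j\setminus\bigcup_{i<j}B_i$. In the real mode, split each $C_j$ further according to the connected components of $B_j$.
4. *Exclusion.* Define $\hat F$ by (2), using the empirical laws $\hat P$ of the second positive sample and $\hat Q$ of the negatives. Return a union of cells $\hat A$ that maximizes $\hat F$.

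Step 4 only requires sorting the cells (Appendix A). Two properties of step 1 will be used.

First, the ratio of size to rank increases at each restart. A layer therefore contains at least a fraction $1/H_Z(D)$ of the remaining positives.

Second, a layer contains all remaining positives that lie in its set $Y$. Hence the first sphere containing a point of a layer belongs to that same layer.

## 4 Generalization Guarantees

We first study one layer. We then show that most positives fall in cells on which a given competitor is constant, and deduce the bound on the F-measure.

### 4.1 Regularity of the Learned Metric

We start with a classical property of Hilbert functions.

**Lemma 1** *For every nonempty $X\subseteq\mathbb R^d$, we have $H_X(D-s)\ge(1-sd/D)\,H_X(D)$.*

**Proof 1** Fix a graded monomial order. Call a monomial standard if, on $X$, it is not a linear combination of smaller monomials. Divisors of standard monomials are standard, and $H_X(j)$ counts the standard monomials of degree at most $j$.

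Let $S_j$ be the set of $(a_0,\dots,a_d)\in\mathbb N^{d+1}$ with sum $j$ such that $x_1^{a_1}\cdots x_d^{a_d}$ is standard. Then $|S_j|=H_X(j)$, and decreasing a positive coordinate by one leads from $S_j$ to $S_{j-1}$. Thus

$$jH_X(j)=\sum_{a\in S_j}\sum_{i=0}^da_i\le\sum_{a\in S_{j-1}}\sum_{i=0}^d(a_i+1)=(j+d)H_X(j-1).$$

So $H_X(j)/\binom{j+d}{d}$ is nonincreasing, which gives

$$\frac{H_X(D-s)}{H_X(D)}\ge\prod_{i=1}^d\Big(1-\frac s{D+i}\Big)\ge1-\frac{sd}D.\qquad\square$$

In the next lemma, $y$ is any point of $Y$. This is what makes the final guarantee independent of $Q$ and $\rho$.

**Lemma 2** *Let $X=(c_1,\dots,c_m)$ have isotropic weights, and let $g$ be a polynomial of degree at most $s$ with no zero in $X$. There is a polynomial $\psi$ of degree at most $2D$ with the following properties, where $x\in Y$ is called* regular *if $\psi(x)\ge0$.*

*(a) At most $\varepsilon m$ of the $c_i$ are not regular.*

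*(b) If $x$ is regular, $y\in Y$ and $g(y)=0$, then $\operatorname{dist}(x,y)\ge1/\sqrt2$.*

*(c) Suppose that $g>0$ on $\mathbb R^d$. Let $R=\tilde g/g$, where $\deg\tilde g\le s$ and $|\tilde g|\le g$ on $\mathbb R^d$. If $x$ is regular and $y\in Y$, then $|R(x)-R(y)|\le3\operatorname{dist}(x,y)$.*

**Proof 2** Write a polynomial of degree at most $D$ as $q=a^T\phi$, and set $[q]=\mathbf\Sigma^{1/2}a\in V$. Since $\mathbf\Sigma^{1/2}\mathbf M^{1/2}$ is the projection onto $V$, we have

$$q(z)=\|\phi(z)\|_{\mathbf M}\,\langle[q],u(z)\rangle\quad(z\in Y),\qquad\|[q]\|^2=\sum_iw_iq(c_i)^2. \tag{3}$$

Let $U=\{[gq]:\deg q\le D-s\}$, and let $\Pi$ be the orthogonal projection onto $U$. Define

$$\psi(x)=\|\Pi\mathbf M^{1/2}\phi(x)\|^2-\tfrac12\|\phi(x)\|^2_{\mathbf M}.$$

A point $x\in Y$ is then regular exactly when $\|\Pi u(x)\|^2\ge1/2$.

(a) By (3), $[gq]=0$ if and only if $q$ vanishes on $X$. Hence $\dim U=H_X(D-s)$. Moreover, $\sum_i\ell_iu(c_i)u(c_i)^T=\mathbf M^{1/2}\mathbf\Sigma\mathbf M^{1/2}$ is the identity of $V$. Taking traces and applying Lemma 1, we get

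$$\sum_i\ell_i\big(1-\|\Pi u(c_i)\|^2\big)=r-\dim U\le\frac{rsd}D.$$

All terms are nonnegative, and each irregular point contributes at least $r/(4m)$. So there are at most $4msd/D\le\varepsilon m$ such points.

(b) If $g(y)=0$, then (3) gives $\Pi u(y)=0$. The distance from $u(x)$ to $\mathbb Ru(y)$ is therefore at least $\|\Pi u(x)\|\ge 1/\sqrt2$.

(c) By (3), $\|[\tilde gq]\|\le\|[gq]\|$. Thus $\mathbf T[gq]=[\tilde gq]$ defines a linear map from $U$ to $V$ of norm at most 1. Again by (3),

$$\langle\mathbf Tv,u(z)\rangle=R(z)\langle v,u(z)\rangle\qquad(v\in U,\ z\in Y).$$

Take $v=\Pi u(x)/\|\Pi u(x)\|$, so that $\langle v,u(x)\rangle\ge1/\sqrt2$. The vector $\mathbf Tv-R(y)v$ has norm at most 2 and is orthogonal to $u(y)$. Hence

$$\frac{|R(x)-R(y)|}{\sqrt2}\le|\langle\mathbf Tv-R(y)v,\,u(x)\rangle|\le2\operatorname{dist}(x,y).\qquad\square$$

To use (c), we express a polynomial inequality on the grid through a rational function.

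**Lemma 3** *For every polynomial $f$ of degree at most $t$, there are polynomials $g,\tilde g$ of degree at most $2t(L+1)$, with $g>0$ and $|\tilde g|\le g$ on $\mathbb R^d$, such that $\tilde g/g\ge4/5$ on $\Gamma\cap\{f\ge0\}$ and $\tilde g/g\le-4/5$ on $\Gamma\cap\{f<0\}$.*

Appendix B contains the proof. We next bound the size of the model independently of $p$. All constants in $O(\cdot)$ are absolute.

**Lemma 4** *Almost surely, the numbers of spheres and of cells are at most $K^{O(1)}$.*

**Proof 3** Note that $H_Z(2D)\le K^2$ and $1/\varepsilon\le K$. By the first property of step 1, there are at most $\lceil H_Z(D)\ln(1/\varepsilon)\rceil\le K^{O(1)}$ layers.

Suppose that a layer has $N\ge3$ centers $c_1,\dots,c_N$, and let $a=\lceil64\ln N\rceil$. The matrix with entries $\langle u(c_i),u(c_j)\rangle^{2a}$ has unit diagonal. Its other entries lie between 0 and $(63/64)^a\le1/N$. It is strictly diagonally dominant, hence invertible.

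Up to positive scalings of rows and columns, this matrix lists the values of the polynomials $x\mapsto(\phi(c_i)^T\mathbf M\phi(x))^{2a}$ at points of $Z$. Therefore

$$N\le H_Z(2aD)\le\Delta\,\big(O(D\ln N)\big)^\kappa.$$

Since $\ln N\le2\kappa N^{1/(2\kappa)}$, we obtain $\sqrt N\le\Delta\,(O(\kappa D))^\kappa\le K^{O(1)}$.

For the real mode, it remains to count connected components. A sphere has the form $B=\{\alpha=0,\ \beta>0\}$, where $\alpha(x)$ is the squared distance from $\phi(x)$ to $V$ and

$$\beta(x)=(\phi(c)^T\mathbf M\phi(x))^2-\tfrac{63}{64}\|\phi(c)\|_{\mathbf M}^2\|\phi(x)\|^2_{\mathbf M}.$$

Both polynomials have degree at most $2D$. The map $x\mapsto(x,1/\beta(x))$ is a homeomorphism from $B$ onto an open and closed subset of

$$\{(x,y)\in\mathbb R^{d+1}:\alpha(x)=0,\ y\beta(x)=1\}. \tag{4}$$

By Milnor's bound [Mil64], this set has at most $(2D+1)(4D+1)^d$ components. This is $K^{O(1)}$ because $\kappa=d$ in the real mode. $\square$

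### 4.2 Generalization Bound

Call a cell *pure* for $h$ if it is contained in $h$ or disjoint from $h$. In the grid mode, only points of $\Gamma$ count in this definition.

**Proposition 1** *There is an absolute constant $C_0$ such that, if $p\ge K^{C_0}\ln(2/\delta)$, the following holds with probability at least $1-\delta/2$. For every $h\in\mathcal H(k,t)$, the cells that are pure for $h$ have total $P$-mass at least $1-3\varepsilon$.*

**Proof 4** Let $g$ have degree at most $s$ and no zero in the first sample. Apply Lemma 2 to each layer, and write $\psi_j$ for the polynomial of the layer of $B_j$. Define

$$O(g)=\bigcup_j\big(C_j\cap\{\psi_j\ge0\}\big).$$

At most $\varepsilon p$ sample points belong to no layer, and at most $\varepsilon p$ are irregular in their own layer. By the second property of step 1, all other sample points lie in $O(g)$.

Let $J_0=K^{O(1)}$ be the bound of Lemma 4. After padding with empty spheres, every $O(g)$ is given by one fixed Boolean formula in $3J_0$ polynomial inequalities of degree at most $2D$. Here $\alpha=0$ is written as $-\alpha\ge0$. On $Z$, each inequality ranges over a class of VC dimension at most $H_Z(2D)$.

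By Sauer's lemma, the sets given by this formula have at most $(p+1)^{3J_0H_Z(2D)}$ traces on $p$ points of $Z$. This class does not depend on the sample. For $C_0$ large, the Vapnik–Chervonenkis inequality shows that empirical and true masses differ by at most $\varepsilon$ on the whole class, with probability at least $1-\delta/2$. On this event,

$$P(O(g))\ge1-3\varepsilon\quad\text{for every }g\text{ as above}. \tag{5}$$

Now let $h$ be defined by $f_1,\dots,f_k$. Two points of a sphere are at distance less than $1/4$.

*Grid mode.* Take $g_i,\tilde g_i$ from Lemma 3 and let $g=\prod_ig_i$. Each $R_i=\tilde g_i/g_i$ can be written with denominator $g$, so Lemma 2(c) applies to it. If $x\in\Gamma\cap O(g)\cap C_j$ and $y\in\Gamma\cap B_j$, then $|R_i(x)-R_i(y)|<3/4$ for all $i$. Thus $x$ and $y$ satisfy the same inequalities $f_i\ge0$, and the cell of $x$ is pure. The claim follows from (5).

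*Real mode.* Choose $\eta_\nu\downarrow0$ such that $g_\nu=\prod_i(f_i+\eta_\nu)$ has no zero in the sample. By (5), the set of points lying in infinitely many $O(g_\nu)$ has mass at least $1-3\varepsilon$.

Let $x\in C_j$ be such a point, and let $\mathcal C$ be its component in $B_j$. For infinitely many $\nu$, Lemma 2(b) shows that $g_\nu$ has no zero in $B_j$. Each $f_i+\eta_\nu$ then has constant sign on $\mathcal C$. Finally, $f_i(z)\ge0$ holds exactly when $f_i(z)+\eta_\nu>0$ for all these $\nu$. So the conditions $f_i\ge0$ are constant on $\mathcal C$, and the cell of $x$ is pure. $\square$

We can now state the main result.

**Theorem 2** *There is an absolute constant $C_0$ such that the following holds in both modes. Let $\varepsilon,\delta\in(0,1)$ and $p\ge K^{C_0}\ln(2/\delta)$.*

*(i) If $n\ge\rho p$, then with probability at least $1-\delta$,*

$$F(\hat A)\ \ge\ \sup_{h\in\mathcal H(k,t)}F(h)-14\varepsilon.$$

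*(ii) Suppose that $P(h)=1$ and $Q(h)=0$ for some $h\in\mathcal H(k,t)$. Let $A^\circ$ be the union of the cells that contain no negative example. For every $n\ge1$, we have $P(A^\circ)\ge1-3\varepsilon$ with probability at least $1-\delta$, and $\mathbb E\,Q(A^\circ)\le K^{C_0}/n$.*

*(iii) In the grid mode, training and prediction take time polynomial in $p$, $n$ and $D$. In the real mode, they take $\operatorname{poly}(p,n)\,(d^{\log d}D)^{O(d\log^2d)}$ arithmetic operations.*

**Proof 5** (i) Condition on a first sample for which the conclusion of Proposition 1 holds. There are at most $2^{K^{O(1)}}$ unions of cells. For each such union $A$, the inequalities of Hoeffding and Bernstein give

$$|\hat P(A)-P(A)|\le\varepsilon,\qquad\rho|\hat Q(A)-Q(A)|\le\varepsilon(1+\rho Q(A)),$$

except with probability $2e^{-2p\varepsilon^2}+2e^{-n\varepsilon^2/(3\rho)}$. For $C_0$ large, they hold for all unions with probability at least $1-\delta/2$.

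Let $W$ and $\hat W$ be the denominators of $F(A)$ and $\hat F(A)$. Then $|W-\hat W|\le2\varepsilon W$. Since $\hat F\le1$,

$$|F(A)-\hat F(A)|\le\frac{2\varepsilon}W+\hat F(A)\frac{|W-\hat W|}W\le4\varepsilon.$$

Given $h$, let $A_h$ be the union of the cells contained in $h$. We have $P(h)-3\varepsilon\le P(A_h)\le P(h)$ and $Q(A_h)\le Q(h)$. Hence $F(A_h)\ge F(h)-6\varepsilon$. As $\hat A$ maximizes $\hat F$, we also have $F(\hat A)\ge F(A_h)-8\varepsilon$.

(ii) Almost surely, $A_h$ contains no negative example, so $A_h\subseteq A^\circ$. A cell of $Q$-mass $q$ contributes $q(1-q)^n\le1/n$ to $\mathbb E\,Q(A^\circ)$. We conclude with Proposition 1 and Lemma 4.

(iii) See Appendix A. $\square$

For unions of $k$ ellipsoids in the grid mode, $D$ is polynomial in $k,d,b$ and $1/\varepsilon$. At fixed confidence, $(kdb/\varepsilon)^{O(d)}$ positives therefore always suffice. Polynomially many suffice when $\kappa$ is bounded and $\Delta$ is polynomial. In the real mode, $(kd/\varepsilon)^{O(d)}$ positives suffice, with no dependence on precision or margin. None of these numbers involves $Q$ or $\rho$.

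## 5 Lower Bounds

Our algorithm differs from the usual ones in two ways: it learns the metric from the positives, and it does not return ellipsoids of the input space. We now justify both choices.

### 5.1 Metrics Learned from the Negatives

A *one-positive rule* assigns a region $G(c,\omega)$ to each positive $c$, in a jointly measurable way. The variable $\omega$ is independent of the positives and its law depends only on $Q$. It may contain any number of negatives.

The rule outputs a set $A$. This is either the union of the regions, or the set of points that lie in the region of their Euclidean nearest positive. Problem (1) with fixed hyperparameters gives such a rule, as does any kernel version of it. The definition does not cover the per-ellipsoid tuning and the rank filter used in the experiments of [MBB+18].

**Theorem 3** *Let $d\ge3$ and let $Q$ be uniform on the unit sphere. For every one-positive rule and every number $p$ of positives, there is a law $P$ on a great subsphere such that*

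$$\mathbb E\,Q(A)\ \ge\ \tfrac13(8p)^{-1/(d-2)}\big(\mathbb E\,P(A)-\tfrac58\big).$$

An expected recall of $3/4$ with an expected false positive rate of $1/\rho$ thus requires $p\ge\frac18(\rho/24)^{d-2}$. Yet a single thin ellipsoid has F-measure arbitrarily close to 1. Theorem 2(ii) also applies, and uses $d^{O(d)}$ positives for every $\rho$.

**Proof 6** Let $w$ be a uniform unit vector, and let $P_w$ be uniform on the unit sphere of $w^\perp$. It suffices to prove the inequality on average over $w$. Put $\tau=(8p)^{-1/(d-2)}$, and call two unit vectors *close* if the sine of their angle is less than $\tau$.

The angle between two independent points has density proportional to $\sin^{d-3}\theta$ under $P_w$, and to $\sin^{d-2}\theta$ under $Q$. This has two consequences.

- After averaging over $w$, rotation invariance shows that a pair from $P_w$ has density at most $1/\sin\theta$ with respect to $Q\otimes Q$.
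- A point from $P_w$ is close to a fixed unit vector of $w^\perp$ with probability
$$\frac{\int_0^\tau z^{d-3}(1-z^2)^{-1/2}dz}{\int_0^1z^{d-3}(1-z^2)^{-1/2}dz}\le\tau^{d-2}=\frac1{8p}.$$

A test point $x$ has marginal law $Q$ whether it is positive or negative. Fix $x$ and $\omega$, and let $a_+$ and $a_-$ be the acceptance probabilities in the two cases. In the positive case, $w$ is uniform among the unit vectors of $x^\perp$. In the negative case, it is uniform on the whole sphere. Let

$$E=\{c:x\in G(c,\omega),\ c\text{ is not close to }x\}.$$

*Union.* Set $y=pQ(E)/\tau$. A union bound gives $a_+\le\frac18+\min(1,y)$.

In the negative case, let $N$ count the positives in $E$. Then $\mathbb EN=\tau y$. Separating close pairs from the others gives

$$\Pr(c_1,c_2\in E)\le\frac{Q(E)^2}\tau+\frac{Q(E)}{8p},\qquad\text{so}\qquad\mathbb EN^2\le\tau y(2+y).$$

By the second moment method,

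$$a_-\ge\Pr(N>0)\ge\frac{\tau y}{2+y}\ge\frac\tau3\min(1,y)\ge\frac\tau3\Big(a_+-\frac18\Big).$$

*Nearest positive.* Ties have probability zero. Given $w$ and $c_1=c$, the point $c_1$ is the nearest to $x$ with probability

$$\big(1-P_w\{z:x^Tz>x^Tc\}\big)^{p-1}.$$

For $w\perp x$, this is a function $\gamma(c)$ that does not depend on $w$. For other $w$, the variable $x^Tz$ is scaled by a factor at most 1. The probability is then at least $\gamma(c)$ whenever $x^Tc\ge0$.

Put $I=p\int_{E\cap\{x^Tc\ge0\}}\gamma\,dQ$. We obtain $a_-\ge I$ and $a_+\le\frac18+2^{-p}+I/\tau$, where $2^{-p}$ is the probability that $x^Tc_i<0$ for all $i$. Hence $a_-\ge\tau(a_+-\frac58)$.

Since $a_-\ge0$, both cases give $a_-\ge\frac\tau3(a_+-\frac58)$. It remains to integrate over $x$ and $\omega$. $\square$

### 5.2 Running Time

Under the Exponential Time Hypothesis (ETH), a maximum independent set in an $N$-vertex graph of maximum degree 3 cannot be found in time $2^{o(N)}$ [IPZ01, JS99].

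**Proposition 2** *Under ETH, no algorithm finds an ellipsoid whose F-measure is within $\varepsilon$ of that of the best ellipsoid in time $2^{o(d^2)}$. This holds even when $P$ and $Q$ are given explicitly on $O(d^2)$ points of $\{0,1\}^d$, and $\rho$ and $1/\varepsilon$ are polynomial in $d$.*

**Proof 7** Color the graph greedily with four colors. Give each color a block of $O(\sqrt N)$ coordinates, and give each vertex $v$ its own pair $e_v$ of coordinates in the block of its color. Then $d=O(\sqrt N)$.

We identify sets of coordinates with points of the cube. For an edge $uv$, let $S_{uv}=e_u\cup e_v$. Its four other pairs, called *cross pairs*, meet two blocks and so represent no vertex.

Let $Q$ be uniform on the $n_0$ points that are singletons or sets $S_{uv}$, and let $\rho=4n_0$. To define $P$, give weight 1 to each $e_v$, and weight $N+1$ to $\emptyset$ and to each cross pair. Normalize by the total weight $W=O(N^2)$.

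On the cube, every quadratic inequality $f\ge0$ defines the same set as an ellipsoid, since we may subtract a large multiple of $\sum_i(x_i^2-x_i)$. The values of $f$ on sets of size at most 2 can be chosen freely. For $|S|=4$,

$$f(S)=\sum_{e\subset S,\ |e|=2}f(e)-2\sum_{i\in S}f(\{i\})+3f(\emptyset).$$

Suppose that an ellipsoid contains no negative and contains all points of weight $N+1$. By this identity, the vertices whose pairs it contains form an independent set.

Conversely, let $I$ be an independent set. Set $f=-1$ on singletons, $f(e_v)=-9$ for $v\notin I$, and $f=0$ on $\emptyset$ and on all other pairs. Then $f(S_{uv})\le-1$ for every edge.

The best recall without false positives is thus $(W-N+i^*)/W\ge1/2$, where $i^*$ is the independence number. It gives $F\ge2/3$. An ellipsoid that contains a negative has $F\le1/3$, and a smaller recall lowers $F$ by at least $1/(2W)$. So accuracy $\varepsilon=1/(3W)$ reveals a maximum independent set. $\square$

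**Remark.** For unrestricted outputs, a known construction [BRST21, Tie23] shows that little room is left. Homogeneous continuous LWE gives a law $P$ that is conjectured to be indistinguishable from a Gaussian $Q$ in time $2^{o(d)}$. Most of its mass lies in $O(\sqrt d)$ parallel slabs of very small total Gaussian mass, and hence in as many thin ellipsoids.

At $\rho=10$, the best F-measure is then close to 1, whereas it is at most $1/6$ when $P=Q$. Under this conjecture, our time bound $2^{O(d\log d)}$ for polynomial $k,b,1/\varepsilon$ and $\rho$ is optimal up to the logarithm in the exponent.

## 6 Conclusion

We have shown that spheres centered at positive examples can match the F-measure of the best union of ellipsoids, for any pair of distributions and with a number of positives that does not depend on the imbalance. The link between the metric, the radius and the error is explicit: in an isotropic metric of degree $D$, a boundary of degree $s$ that avoids the sample passes within a fixed distance of only a fraction $O(sd/D)$ of the positives. Local models fitted to one positive and to the negatives admit no such guarantee.

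The results are theoretical, and the exponents have not been optimized. The faster running time is paid for with a larger sample than exhaustive search requires. It remains open whether the connectivity test of the real mode can be replaced by a step that runs in time polynomial in the sample size.

## A Kernel Formulation

This appendix proves Theorem 2(iii).

**Metric and spheres.** Ranks and spans of feature vectors can be computed from Gram matrices. For the current set $X$, choose $z_1,\dots,z_r\in X$ whose features form a basis of $V$. Let $\mathbf G$ be their Gram matrix, and put $\mathbf k(x)=((1+z_j^Tx)^D)_{j\le r}$.

On $V$, the passage from $\phi$ to $\mathbf k$ is an invertible linear map. It changes neither the ranks nor the numbers $\ell_i$, so we apply Theorem 1 to the vectors $\mathbf k(c_i)$. Moreover,

$$\phi(x)^T\mathbf M\phi(y)=\mathbf k(x)^T\Big(\sum_iw_i\mathbf k(c_i)\mathbf k(c_i)^T\Big)^{-1}\mathbf k(y),$$

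$$\alpha(x)=(1+\|x\|^2)^D-\mathbf k(x)^T\mathbf G^{-1}\mathbf k(x).$$

Membership in a sphere therefore needs only rational operations on matrices of size at most $p$. Theorem 1 is called at most $p^2$ times, always on kernel values of the original data. On $\Gamma$, these are integers of $O(D(b+\log d))$ bits, and $b,d\le D$. The bit complexity is thus polynomial.

**Selection.** Let $\lambda$ be the maximum of $\hat F$ over unions of cells. If $\lambda=0$, the empty union is optimal. Otherwise, $\hat F(A)\ge\lambda$ is equivalent to

$$\sum_{C\subseteq A}\big[(2-\lambda)\hat P(C)-\lambda\rho\hat Q(C)\big]\ge\lambda,$$

where the sum runs over cells. The cells whose term is positive maximize this sum, so they form an optimal union. It is therefore enough to sort the cells with $\hat P(C)>0$ by increasing $\hat Q(C)/\hat P(C)$, and to try all initial segments.

**Connectivity.** In the real mode, we must also decide whether two points of a sphere lie in the same component. By [BR14, Thm 1.2], for the zero set of a polynomial of degree $a$ in $N$ variables, this takes $(N^{\log N}a)^{O(N\log^2N)}$ arithmetic operations.

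We apply this result to the set (4), which is the zero set of $\alpha^2+(y\beta-1)^2$. This polynomial has degree at most $4D+2$ and can be expanded in $\operatorname{poly}(p)\,D^{O(d)}$ operations. Each example or query is compared with at most $p$ positives of the second sample, which gives the stated bound. $\square$

## B Proof of Lemma 3

**Proof 8** Write $N=N_t$. Consider the following linear system in the $N$ coefficients of a polynomial $f^*$ of degree at most $t$:

$$f^*\ge1\ \text{ on }\Gamma\cap\{f\ge0\},\qquad f^*\le-1\ \text{ on }\Gamma\cap\{f<0\}.$$

Since $\Gamma$ is finite, a large multiple of $f+\eta$ is a solution for small $\eta>0$.

A minimal face of the solution polyhedron is an affine space defined by tight constraints. It contains a point whose nonzero coordinates solve a nonsingular square system. This system has integer entries of absolute value at most $2^{tb}$ and right-hand sides $\pm1$. By Cramer's rule, the coordinates have absolute value at most $N!\,2^{tbN}$. For this solution,

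$$1\le|f^*|\le N\cdot N!\,2^{tb(N+1)}\le2^L\quad\text{on }\Gamma.$$

Following [New64], let $\pi(z)=\prod_{j=0}^L(2^j+z)$, and set

$$g=\pi(f^*)^2+\pi(-f^*)^2,\qquad\tilde g=\pi(f^*)^2-\pi(-f^*)^2.$$

Both degrees are at most $2t(L+1)$, and $|\tilde g|\le g$. The polynomials $\pi(z)$ and $\pi(-z)$ have no common root, so $g>0$.

For $1\le z\le2^L$, every ratio $|2^j-z|/(2^j+z)$ is at most 1. The ratio with $2^j\le z\le2^{j+1}$ is at most $1/3$. Hence $|\pi(-z)|\le\pi(z)/3$, and

$$\frac{\tilde g}{g}\ge\frac{1-1/9}{1+1/9}=\frac45\quad\text{on }\Gamma\cap\{f\ge0\}.$$

The bound on $\Gamma\cap\{f<0\}$ follows by symmetry. $\square$
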